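\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AL}{\mathcal{L}}
\newcommand{\dq}{\Delta\tilde q}
\newcommand{\dv}{\Delta q_v}
\DeclareMathOperator{\tow}{tow}

\title{When Steering Stalls: Counterexamples and Sharp Target Conditions\\ for Adaptive Augmented Lagrangian Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly the feasibility targets $t_j$ and the optimality targets $T_j$ may be tightened in the adaptive augmented Lagrangian method of Curtis, Gould, Jiang, and Robinson, which steers its penalty parameter while computing each step. We first show that the published rule is too fast. With Cauchy steps, on a convex quadratic program in two variables, the method converges to a feasible nonstationary point from almost every starting point. It can also stall with exact steps and growing radii. With first-order multiplier updates and any subproblem solver, halving the error on a quadratic program of condition number $\kappa$ can take a number of iterations that is an exponential tower of height $\Omega(\sqrt\kappa)$. We then identify the safe targets. For Cauchy steps, least-squares multipliers, and mildly regular target sequences, stationarity is guaranteed on well-scaled problems with independent constraint gradients if and only if
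\[
 \sum_j\Big(\min\{T_j,\sqrt{t_j}\}+\frac{t_j-t_{j+1}}{T_j}\Big)=\infty .
\]
In particular, tightening the optimality targets can destroy convergence. Finally, we give targets for which steering keeps the penalty parameter bounded away from zero under second-order sufficiency.
\end{abstract}

\section{Introduction}

Augmented Lagrangian (AL) methods \cite{Hes,Pow} traditionally revise their penalty parameter only after a subproblem has been approximately solved. This design is well understood. Feasible limit points that satisfy a constraint qualification are stationary, and under second-order conditions the penalty parameter changes only finitely often \cite{ABMS,CGT,FS}. Worst-case complexity bounds are also available for several adaptive methods of this type \cite{BDM,BM,LO}.

Curtis, Jiang, and Robinson \cite{CJR} proposed a different design, based on the steering rules of exact penalty methods \cite{BNW}, and Curtis, Gould, Jiang, and Robinson \cite{CGJR} developed its line search form. Here the weight $\mu$ on the objective is decreased \emph{within} an iteration, until the step either predicts enough progress toward feasibility or predicts a violation below a target $t_j$. The analyses cited above do not cover this mechanism. To our knowledge, the best guarantees for it remain \cite[Theorem~3.14]{CJR} and \cite[Theorem~2.4]{CGJR}. When $\mu\to0$, these give stationarity only if the number of decreases of $\mu$ between multiplier updates stays bounded. The authors of \cite{CGJR} note that \cite{CJR} suggests modifications that would avoid this hypothesis, but they see no practical benefit in them. They also leave open whether $\mu$ stays away from zero under a constraint qualification.

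In a steering method, the target $t_j$ is more than a stopping tolerance. It limits $\mu$, and the length of a step along the feasible set is of order $\mu$ at most. This suggests a question that does not seem to have been asked: \emph{which target sequences leave the iterates enough room to reach a solution?}

Our answer has three parts. First, the published targets do not leave enough room, even on convex quadratic programs with two variables (Theorems~\ref{thm-fail} and~\ref{thm-tower}). Hence the extra hypothesis in \cite[Theorem~2.4]{CGJR} cannot be dropped, and linear independence of the constraint gradients does not keep $\mu$ away from zero. Second, for a basic instance of the method, we characterize the safe targets by the divergence of a series (Theorem~\ref{thm-sharp}). Third, we show that a change of targets alone gives steering the classical bound on the penalty parameter (Theorem~\ref{thm-repair}).

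Failures on small, well-posed problems are known for interior-point methods \cite{Ley,WB}. The closest to ours is that of Leyffer \cite{Ley}, in which a step bound tied to the infeasibility produces a nonstationary limit. In the method studied here, the step bound is tied to a stationarity measure, and the link to infeasibility arises indirectly through $\mu$.

We describe the method and state our results in \S\ref{sec-alg}, apply them to standard target sequences in \S\ref{sec-targets}, and conclude in \S\ref{sec-conc}. The proofs are in Appendices~\ref{app-basic}--\ref{app-repair}.

\medskip\noindent
\emph{Notation.} All norms are Euclidean. A subscript $k$ on a function indicates evaluation at $x_k$. The letters $C$ and $a$ denote positive constants, large and small respectively, that are independent of the iteration counters and may change from line to line. We set $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

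\section{Steering with General Targets}\label{sec-alg}

\subsection{Preliminaries}

We consider the problem
\begin{equation}\label{nep}
 \min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously differentiable, with gradient $g$ and Jacobian $J$, respectively. We omit the variable bounds that are allowed in \cite{CGJR}. The Lagrangian and the AL are
\[
 \ell(x,y)=f(x)-c(x)^Ty\quad\text{and}\quad \AL(x,y,\mu)=\mu\ell(x,y)+\tfrac12\|c(x)\|^2 .
\]
Where $J$ has full row rank, we define $A=JJ^T$, the least-squares multiplier $\lambda=A^{-1}Jg$, and the projected gradient $p=g-J^T\lambda$. Such a point is \emph{stationary} if $c=0$ and $p=0$. We often use the orthogonal decomposition
\begin{equation}\label{split}
 \nabla_x\AL(x,y,\mu)=\mu p+J^T\big(c-\mu(y-\lambda)\big).
\end{equation}

\subsection{Algorithm description}

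We now state \cite[Algorithm~3]{CGJR} for problem \eqref{nep}, leaving the targets unspecified. Its parameters are $\gamma,\gamma_\mu,\gamma_\alpha,\kappa_3,\kappa_t,\varepsilon_r,\eta_s\in(0,1)$, $\kappa_1,\kappa_2\in(0,1]$, and $\delta>0$. The following assumption is in force throughout. It holds for the values $\gamma=0.5$ and $\kappa_3=\varepsilon_r=10^{-4}$ and the initial value $\delta=1$ used in \cite[\S3.1.1]{CGJR}.

\begin{assumption}\label{ass-par}
The parameters satisfy $\delta\ge1$, $\varepsilon_r<\frac12$, and $\kappa_3<\min\{\gamma,\varepsilon_r/\gamma\}$.
\end{assumption}

In iteration $k$, let $d_k=\nabla_x\AL(x_k,y_k,\mu_k)$ and $B_k=\mu_k\nabla^2_{xx}\ell(x_k,y_k)+J_k^TJ_k$. The reductions in the two models are
\[
 \dv(s)=\tfrac12\|c_k\|^2-\tfrac12\|c_k+J_ks\|^2\quad\text{and}\quad
 \dq(s)=-d_k^Ts-\max\{\tfrac12s^TB_ks,0\}.
\]
The \emph{Cauchy pair} consists of $\bar r_k=-\bar\beta_kJ_k^Tc_k$ and $\bar s_k=-\bar\alpha_kd_k$, where $\bar\beta_k$ and $\bar\alpha_k$ are the largest elements of $\{1,\gamma,\gamma^2,\dots\}$ such that
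\[
 \dv(\bar r_k)\ge\varepsilon_r\bar\beta_k\|J_k^Tc_k\|^2\quad\text{and}\quad
 \dq(\bar s_k)\ge\tfrac12(\varepsilon_k+\varepsilon_r)\bar\alpha_k\|d_k\|^2 .
\]
Here $\varepsilon_k\in[0,\varepsilon_r)$ is the maximum of zero and the ratios $\dv(-\beta J_k^Tc_k)/(\beta\|J_k^Tc_k\|^2)$ over the rejected values $\beta$. The steering step $r_k$ and the search direction $s_k$ must satisfy
\begin{equation}\label{cauchy}
 \dv(r_k)\ge\kappa_2\dv(\bar r_k),\quad \|r_k\|\le\delta\|J_k^Tc_k\|,\quad
 \dq(s_k)\ge\kappa_1\dq(\bar s_k),\quad \|s_k\|\le2\delta\|d_k\|,
\end{equation}
as well as the \emph{steering test}
\begin{equation}\label{steer}
 \dv(s_k)\ge\kappa_3\dv(r_k)\quad\text{or}\quad\|c_k+J_ks_k\|\le\kappa_tt_j .
\end{equation}
After the step, let $d_k^+=\nabla_x\AL(x_{k+1},y_k,\mu_k)$ and $\pi_{k+1}=y_k-c_{k+1}/\mu_k$. A multiplier estimate is any $\hat y_{k+1}$ with
\begin{equation}\label{yhat}
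 \|\nabla_x\ell(x_{k+1},\hat y_{k+1})\|\le\min\{\|\nabla_x\ell(x_{k+1},y_k)\|,\|\nabla_x\ell(x_{k+1},\pi_{k+1})\|\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive AL line search method with general targets}\label{alg}
Choose positive nonincreasing sequences $t_j\to0$ and $T_j\to0$, and a positive nondecreasing sequence $Y_j\to\infty$. Choose $\nu_0>0$ and $(x_0,y_0)$ with $\|y_0\|\le Y_1$. Set $\mu_0\gets\nu_0$, $k_0\gets0$, and $j\gets1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $c_k=0$ and $\nabla_x\ell(x_k,y_k)=0$, or if $c_k\ne0$ and $J_k^Tc_k=0$.
\item Compute $r_k$ and $s_k$ satisfying \eqref{cauchy}. While $d_k=0$ or \eqref{steer} fails, set $\mu_k\gets\gamma_\mu\mu_k$ and recompute $s_k$.
\item Set $x_{k+1}\gets x_k+\alpha_ks_k$, with the largest $\alpha_k\in\{1,\gamma_\alpha,\gamma_\alpha^2,\dots\}$ that reduces $\AL(\cdot,y_k,\mu_k)$ by at least $\eta_s\alpha_k\dq(s_k)$. Set $\mu_{k+1}\gets\mu_k$.
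\item Choose $\hat y_{k+1}$ satisfying \eqref{yhat}. If $\|c_{k+1}\|\le t_j$ and $\min\{\|\nabla_x\ell(x_{k+1},\hat y_{k+1})\|,\|d_k^+\|\}\le T_j$, then let $y_{k+1}$ be the point nearest $\hat y_{k+1}$ among those in $[y_k,\hat y_{k+1}]$ of norm at most $Y_{j+1}$, set $k_j\gets k+1$, and set $j\gets j+1$. Otherwise, set $y_{k+1}\gets y_k$.
\end{enumerate}
\end{algorithm}

The \emph{published targets} are given, for $\gamma_t,\gamma_T\in(0,1)$ and $\epsilon>0$, by
\begin{equation}\label{pub}
 t_{j+1}=\min\{\gamma_tt_j,t_j^{1+\epsilon}\}\quad\text{and}\quad T_{j+1}=\gamma_TT_j .
\end{equation}
The particular choice of $\{Y_j\}$ made in \cite{CGJR} plays no role in our results.

We call the iterations $k_{j-1}\le k<k_j$ \emph{stage} $j$. Unless stated otherwise, $\mu_k$ denotes the value at the end of step~2, and $\nu_j:=\mu_{k_j-1}$ is the last value used in stage $j$. A run is \emph{Cauchy-steered} if the loop in step~2 tests the Cauchy pair, after which $r_k=\bar r_k$ and $s_k$ is any step satisfying \eqref{cauchy}--\eqref{steer}. Both codes in \cite{CGJR} base their steering on Cauchy steps.

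\subsection{Failure of the published targets}

Fix $\sigma>\sqrt2$ with $\gamma^i\sigma^2\ne1$ for all integers $i\ge0$. For $x=(u,w)\in\R^2$ and $h>0$, consider
\begin{equation}\label{ex1}
 \min\ \tfrac12hu^2\quad\text{subject to}\quad\sigma w=0 .
\end{equation}
The only stationary point is the origin. Its multiplier is zero, and it satisfies the second-order sufficient condition.

\begin{theorem}\label{thm-fail}
Apply Algorithm~\ref{alg} with the targets \eqref{pub} and $y_0=0$ to \eqref{ex1}. For all sufficiently small $h>0$, the iterates converge to a feasible nonstationary point in each of the following cases.
\begin{itemize}
\item[(i)] The steps are $(r_k,s_k)=(\bar r_k,\bar s_k)$, and $x_0$ is any point with two nonzero coordinates. (The threshold for $h$ does not depend on $x_0$.)
\item[(ii)] The run is Cauchy-steered, $\delta$ is replaced in iteration $k$ by $\Lambda^k$ for a fixed $\Lambda>1$, the step $s_k$ maximizes $\dq$ over $\|s\|\le2\Lambda^k\|d_k\|$, and $x_0=(1,h)$.
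\end{itemize}
\end{theorem}

Part~(i) rules out even local convergence. Part~(ii) is motivated by the code in \cite{CGJR}, which improves on the Cauchy step and multiplies $\delta$ by $\frac53$ after each unit step. One may still hope that a well-chosen subproblem solver would rescue the method. The next result shows that, for Algorithm~\ref{alg} with first-order multiplier updates, none does so in a useful number of iterations. It concerns the problem
\begin{equation}\label{ex2}
 \min\ \tfrac12(hu+w)^2+\tfrac12w^2\quad\text{subject to}\quad w=0,
\end{equation}
whose solution is the origin and whose Hessian has condition number $\Theta(h^{-2})$.

\begin{theorem}\label{thm-tower}
There is a constant $a>0$ such that the following holds for all sufficiently small $h>0$. Every run of Algorithm~\ref{alg} on \eqref{ex2} with the targets \eqref{pub}, $x_0=(1/h,0)$, $y_0=0$, and $\hat y_{k+1}\in\{y_k,\pi_{k+1}\}$ satisfies
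\[
 \|x_k\|\ge\tfrac12\|x_0\|\quad\text{for all}\quad k\le\tow(\lfloor a/h\rfloor).
\]
\end{theorem}

\subsection{Global convergence for general targets}

For our positive results, we make the following assumption. (If a run stops at a point where $J$ has full row rank, then that point is stationary.)

\begin{assumption}\label{ass-run}
The sequence $\{x_k\}$ is infinite and lies in a compact set $X$ on which $J$ has full row rank.
\end{assumption}

By the \emph{basic method} we mean Algorithm~\ref{alg} with $(r_k,s_k)=(\bar r_k,\bar s_k)$ and $\hat y_{k+1}=\lambda(x_{k+1})$. We call the problem \emph{well scaled} if $\|J\|\le1$ on $X$. This can always be arranged by multiplying $c$ by a constant, and it excludes the overshooting that drives Theorem~\ref{thm-fail}. Define
\begin{equation}\label{series}
 \tau_j:=\min\{T_j,\sqrt{t_j}\}\quad\text{and}\quad S:=\sum_{j\ge1}\Big(\tau_j+\frac{t_j-t_{j+1}}{T_j}\Big).
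\end{equation}
We call the targets \emph{regular} if $\{t_{j+1}/t_j\}$ and $\{j\tau_j\}$ are eventually monotone. Our main result is the following.

\begin{theorem}\label{thm-sharp}
The basic method has the following properties.
\begin{itemize}
\item[(i)] If the targets are regular and $S=\infty$, then every run on a well-scaled problem that satisfies Assumption~\ref{ass-run} has a stationary limit point.
\item[(ii)] If $S<\infty$, then, for all sufficiently small $\nu_0$, the run on
\begin{equation}\label{ex3}
 \min\ \tfrac14Y_1u^2\quad\text{subject to}\quad\tfrac14(u^2+w^2-1)=0
\end{equation}
from $x_0=(\cos\frac\pi8,\sin\frac\pi8)$ and $y_0=\lambda(x_0)$ converges to a feasible nonstationary point. This run satisfies Assumption~\ref{ass-run}, and the problem is well scaled.
\end{itemize}
\end{theorem}

Under a stronger condition on the targets, the restrictions on the scaling, the search directions, and the multiplier estimates can be removed.

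\begin{theorem}\label{thm-repair}
Suppose that $T_j/t_j\to0$. Consider a Cauchy-steered run that satisfies Assumption~\ref{ass-run} and in which the exceptional event $d_k=0$ occurs in step~2 only finitely often.
\begin{itemize}
\item[(i)] The sequence $\{y_k\}$ is bounded, $\nu_j\ge at_j$, and every limit point of $\{x_{k_j}\}$ is stationary.
\item[(ii)] Suppose also that $\{t_j/t_{j+1}\}$ is bounded and that $x_k\to x_*$, where $\nabla^2_{xx}\ell(x_*,\lambda(x_*))$ is positive definite on the null space of $J(x_*)$. Then $\mu_k$ is constant for all large $k$.
\end{itemize}
\end{theorem}

Part~(i) rests on the classical principle that the subproblem tolerance should be small relative to the penalty parameter \cite{CGT}. What steering requires in addition is the lower bound on $\nu_j$. Part~(ii) is the type of guarantee that was left open in \cite[\S4]{CGJR}.

\section{Consequences for Standard Targets}\label{sec-targets}

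Table~\ref{tab} evaluates our conditions for three families of regular targets.

\begin{table}[ht]
\centering
\caption{Conditions under which standard targets are safe.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Targets & $S=\infty$ & $T_j/t_j\to0$\\ \hline
published rule \eqref{pub} & never & never\\
$t_j=\gamma_t^j$, $T_j=\gamma_T^j$ & $\gamma_T\le\gamma_t$ & $\gamma_T<\gamma_t$\\
$t_j=j^{-q}$, $T_j=j^{-Q}$ & $Q\ge q$, or both $Q\le1$ and $q\le2$ & $Q>q$\\ \hline
\end{tabular}
\end{table}

We make two observations. First, the repair is simple: delete the term $t_j^{1+\epsilon}$ from \eqref{pub} and choose $\gamma_T<\gamma_t$. After this deletion, the values $\gamma_t=\gamma_T=0.1$ used in \cite{CGJR} lie exactly on the boundary of the safe region for the basic method.

Second, safety is not monotone in the optimality targets. For $t_j=j^{-3/2}$, the basic method is safe with $T_j=j^{-1}$ and with $T_j=j^{-3/2}$, but it can stall with $T_j=j^{-5/4}$. Informally, the two terms in $S$ measure two ways of making progress. Away from stationarity, a stage can consist of a single step of length about $\tau_j$, so loose optimality targets permit long steps. Tight optimality targets instead prolong a stage. The iterates then move until the multiplier is so outdated that steering reduces $\mu$, and the second term measures the distance covered in this way. Intermediate targets can make both distances finite.

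\section{Conclusion}\label{sec-conc}

In an AL method with steering, the targets determine how far the iterates can travel. With the published targets this distance can be too short on the simplest problems, and for the basic method the series \eqref{series} separates the safe targets from the unsafe ones. Suitable geometric targets give stationarity and a bounded penalty parameter without any change to the steering test.

Our positive results do not cover active variable bounds. Our counterexamples concern the algorithm in exact arithmetic. The codes in \cite{CGJR} use further devices, including finite stopping tolerances, and we make no claim about how often they stall.

\begin{thebibliography}{99}\small
\bibitem{ABMS} R.~Andreani, E.~G.~Birgin, J.~M.~Mart\'inez, and M.~L.~Schuverdt, \emph{On augmented Lagrangian methods with general lower-level constraints}, SIAM J. Optim. 18 (2008), pp.~1286--1309.
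\bibitem{Ber} D.~P.~Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.
\bibitem{BDM} E.~G.~Birgin, A.~De~Marchi, and P.~Mehlitz, \emph{Elastically safeguarded augmented Lagrangian methods}, arXiv:2607.02697, 2026.
\bibitem{BM} E.~G.~Birgin and J.~M.~Mart\'inez, \emph{Complexity and performance of an augmented Lagrangian algorithm}, Optim. Methods Softw. 35 (2020), pp.~885--920.
\bibitem{BNW} R.~H.~Byrd, J.~Nocedal, and R.~A.~Waltz, \emph{Steering exact penalty methods for nonlinear programming}, Optim. Methods Softw. 23 (2008), pp.~197--213.
\bibitem{CGT} A.~R.~Conn, N.~I.~M.~Gould, and Ph.~L.~Toint, \emph{A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds}, SIAM J. Numer. Anal. 28 (1991), pp.~545--572.
\bibitem{CGJR} F.~E.~Curtis, N.~I.~M.~Gould, H.~Jiang, and D.~P.~Robinson, \emph{Adaptive augmented Lagrangian methods: algorithms and practical numerical experience}, Optim. Methods Softw. 31 (2016), pp.~157--186. Numbering refers to arXiv:1408.4500.
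\bibitem{CJR} F.~E.~Curtis, H.~Jiang, and D.~P.~Robinson, \emph{An adaptive augmented Lagrangian method for large-scale constrained optimization}, Math. Program. 152 (2015), pp.~201--245.
\bibitem{FS} D.~Fern\'andez and M.~V.~Solodov, \emph{Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition}, SIAM J. Optim. 22 (2012), pp.~384--407.
\bibitem{Fle} R.~Fletcher, \emph{A class of methods for nonlinear programming with termination and convergence properties}, in Integer and Nonlinear Programming, North-Holland, 1970.
\bibitem{Hes} M.~R.~Hestenes, \emph{Multiplier and gradient methods}, J. Optim. Theory Appl. 4 (1969), pp.~303--320.
\bibitem{Ley} S.~Leyffer, \emph{Penalty interior-point method fails to converge}, arXiv:math/0310357, 2003.
\bibitem{LO} T.~Liu and M.~J.~O'Neill, \emph{An adaptive augmented Lagrangian method for deterministic and stochastic nonconvex optimization}, arXiv:2608.27676, 2026.
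\bibitem{Pow} M.~J.~D.~Powell, \emph{A method for nonlinear constraints in minimization problems}, in Optimization, Academic Press, 1969, pp.~283--298.
\bibitem{WB} A.~W\"achter and L.~T.~Biegler, \emph{Failure of global convergence for a class of interior point methods for nonlinear programming}, Math. Program. 88 (2000).
\end{thebibliography}

\appendix

\section{Basic Estimates}\label{app-basic}

For an iteration $k$ in stage $j$, we write
\[
 z_k:=\max\{\|c_k\|,t_j\}\quad\text{and}\quad e_k:=y_k-\lambda_k .
\]
Since $d_k^+=\mu_k\nabla_x\ell(x_{k+1},\pi_{k+1})$, condition \eqref{yhat} and the test in step~4 give
\begin{equation}\label{end}
 \|c_{k_j}\|\le t_j\quad\text{and}\quad\|p_{k_j}\|\le\|\nabla_x\ell(x_{k_j},\hat y_{k_j})\|\le T_j/\min\{1,\nu_j\}.
\end{equation}

Our first lemma applies to any range of iterations over which $y_k$ and $A_k^{-1}$ are bounded, and over which $f$, $c$, and their first two derivatives are bounded on the segments $[x_k,x_k+s_k]$. Its constants depend only on these bounds, the parameters, and an upper bound on $\nu_0$. Part~(i) is the usual Cauchy decrease estimate; compare \cite[Lemmas~A.4 and~B.2]{CGJR}.

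\begin{lemma}\label{lem-basic}
The following hold.
\begin{itemize}
\item[(i)] We have $\dq(s_k)\ge a\|d_k\|^2$, $\|d_k^+\|\le C\|d_k\|$, and $\AL(x_{k+1},y_k,\mu_k)\le\AL(x_k,y_k,\mu_k)-a\|d_k\|^2$.
\item[(ii)] We have $\|c_k+J_ks_k\|\le\rho z_k$, where $\rho<1$ depends only on the parameters and on bounds for the singular values of $J_k$.
\item[(iii)] Stage $j$ has at most $1+C/\min\{t_j,T_j\}^2$ iterations. If $j\ge2$, they satisfy $\|c_k\|^2\le t_{j-1}^2+C\nu_{j-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The Cauchy search accepts any trial value $\alpha$ with $\alpha\|B_k\|\le1$. Thus $\bar\alpha_k\ge a$, and the first inequality in (i) follows from \eqref{cauchy}. The second follows from the Lipschitz continuity of $\nabla_x\AL$. Since $d_k^Ts_k\le-\dq(s_k)$ and $\|s_k\|^2\le C\dq(s_k)$, Taylor's theorem gives $\alpha_k\ge a$, which proves the third. The problem enters these constants only through $\|B_k\|$ and the Lipschitz constant of $\nabla_x\AL$.

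In the same way, $\dv(r_k)\ge a\|J_k^Tc_k\|^2\ge a\|c_k\|^2$. Hence either alternative in \eqref{steer} gives (ii).

By (ii), $\|c_k\|\le\rho z_k+C\|d_k\|$. For either value of $z_k$, this yields $\|c_{k+1}\|\le\rho t_j+C\|d_k\|$. Thus the stage ends whenever $\|d_k\|\le a\min\{t_j,T_j\}$. Let $\bar\ell$ be a bound for $|\ell|$, and put
\[
 \Psi_k=\mu_k\big(\ell(x_k,y_k)+\bar\ell\,\big)+\tfrac12\|c_k\|^2\ge\tfrac12\|c_k\|^2 .
\]
A decrease of $\mu$ cannot increase this quantity, so $\Psi_{k+1}\le\Psi_k-a\|d_k\|^2$ within a stage. Both claims in (iii) follow.
\end{proof}

The next lemma is a uniform version of the fact \cite[Lemma~A.5]{CGJR} that the loop in step~2 terminates.

\begin{lemma}\label{lem-pass}
There is a constant $\zeta>0$, depending only on the parameters and on bounds for the singular values of $J_k$, such that the Cauchy pair satisfies \eqref{steer} for any trial value $\mu$ with
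\[
 \mu\|\nabla^2_{xx}\ell(x_k,y_k)\|\le\zeta\quad\text{and}\quad\mu\|\nabla_x\ell(x_k,y_k)\|\le\zeta z_k .
\]
\end{lemma}

\begin{proof}
Let $d^0=J_k^Tc_k$, so that $\|d_k-d^0\|\le\zeta z_k$. If $\|c_k\|\le\eta t_j$ with $\eta\le1$, then $\|c_k+J_k\bar s_k\|\le C(\eta+\zeta)t_j$. We fix $\eta$ so that this is at most $\kappa_tt_j$ for all $\zeta\le\eta$.

Now suppose that $\|c_k\|>\eta t_j$. Then $\|d_k-d^0\|\le C\zeta\|d^0\|$. Define
\[
 \chi(\alpha):=\frac{\dv(-\alpha d^0)}{\alpha\|d^0\|^2}=1-\frac{\alpha\|J_kd^0\|^2}{2\|d^0\|^2}.
\]
Uniformly for $\alpha\in(0,1]$, both $\dq(-\alpha d_k)/(\alpha\|d_k\|^2)$ and $\dv(-\alpha d_k)/(\alpha\|d^0\|^2)$ equal $\chi(\alpha)+O(\zeta)$. Since $\chi(\gamma\bar\beta_k)\ge1-\gamma+\gamma\varepsilon_r>\varepsilon_r$, we have $\bar\alpha_k\ge\gamma\bar\beta_k$ for small $\zeta$.

If $\bar\alpha_k\le\bar\beta_k$, then $\chi(\bar\alpha_k)\ge\chi(\bar\beta_k)\ge\varepsilon_r$, so $\dv(\bar s_k)/\dv(\bar r_k)\ge\gamma-O(\zeta)$. If $\bar\alpha_k>\bar\beta_k$, then $\chi(\bar\alpha_k)\le\varepsilon_k$ and $\chi(\bar\alpha_k)\ge\frac12(\varepsilon_k+\varepsilon_r)-O(\zeta)$. Together these give $\chi(\bar\alpha_k)\ge\varepsilon_r-O(\zeta)$. Since $\chi(\bar\beta_k)\le1$, we obtain $\dv(\bar s_k)/\dv(\bar r_k)\ge\varepsilon_r/\gamma-O(\zeta)$. By Assumption~\ref{ass-par}, the ratio exceeds $\kappa_3$ in both cases when $\zeta$ is small.
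\end{proof}

\section{Failure of the Published Targets}\label{app-fail}

Under \eqref{pub}, we have $t_{j+1}=t_j^{1+\epsilon}$ for all large $j$. For such $j$,
\begin{equation}\label{double}
 a(1+\epsilon)^j\le\log(1/t_j)\le C(1+\epsilon)^j\quad\text{and}\quad\log(1/T_j)\le Cj .
\end{equation}
For problems \eqref{ex1} and \eqref{ex2}, the reduction $\dq$ equals the actual reduction in $\AL$, so $\alpha_k=1$ in every iteration.

\subsection{Preliminary results}

For problem \eqref{ex1}, we have $\|\nabla_x\ell(x,y)\|^2=h^2u^2+\sigma^2y^2$. Hence $y_0=0$ and \eqref{yhat} force $y_k=0$ for all $k$. Thus $d_k=(b_k,\sigma c_k)$, where $b_k:=\mu_khu_k$. We put $R_k:=|b_k/c_k|$ and assume that $\nu_0h\le\min\{\frac12,\zeta\}$.

\begin{lemma}\label{lem-over}
If $c_k\ne0$ and $R_k\ge2\sigma^2$, then $|c_k+J_k\bar s_k|>|c_k|$. In this case, the Cauchy pair satisfies \eqref{steer} only if $|c_k|<t_j$.
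\end{lemma}

\begin{proof}
We have $d_k^TB_kd_k/\|d_k\|^2\le\mu_kh+\sigma^4/R_k^2<1$. Hence $\bar\alpha_k=1$ and $c_k+J_k\bar s_k=(1-\sigma^2)c_k$, where $\sigma^2>2$. Thus $\dv(\bar s_k)<0$, and only the second alternative in \eqref{steer} can hold.
\end{proof}

\subsection{Proof of the stalling result}

\begin{proof}[Proof of Theorem~\ref{thm-fail}(i)]
The iteration is
\[
 u_{k+1}=(1-\bar\alpha_k\mu_kh)u_k\quad\text{and}\quad c_{k+1}=(1-\bar\alpha_k\sigma^2)c_k .
\]
Neither quantity ever vanishes, so the run is infinite. By Lemma~\ref{lem-basic}, it is bounded and has infinitely many stages.

Let $\theta=\inf_{i\ge0}|1-\gamma^i\sigma^2|>0$. Neither a step nor a decrease of $\mu$ increases $|b_k|$. Moreover, $|c_{k+1}|\ge\theta|c_k|$ always, and $|c_{k+1}|\ge|c_k|$ when $R_k\ge2\sigma^2$. By induction, with $R=\max\{R_0,2\sigma^2/\theta\}$,
\[
 R_k\le R\quad\text{and}\quad\|d_k^+\|\le(R+\sigma)|c_{k+1}|\quad\text{for all }k .
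\]
Since $t_j/T_j\to0$, every sufficiently late stage ends as soon as $|c_{k+1}|\le t_j$. Hence, for large $k$, either $z_{k+1}=|c_{k+1}|$ or $z_{k+1}=t_{j+1}$. In both cases $z_{k+1}\le\bar\rho z_k$, where $\bar\rho:=\max\{\rho,\gamma_t\}<1$ is independent of $h$ and $x_0$.

It follows that $\mu_kh|u_k|\le Rz_k=O(\bar\rho^k)$, whereas $|u_k|\ge(1-\nu_0h)^k|u_0|$. If $\nu_0h<1-\bar\rho$, then $\sum_k\mu_k<\infty$. Therefore $c_k\to0$ and $u_k\to u_0\prod_k(1-\bar\alpha_k\mu_kh)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fail}(ii)]
All constants in this proof are independent of $h$. Let $\Theta_k=2\Lambda^k\|d_k\|$, and suppose that there is a first index $K$ with $\sum_{k\le K}\Theta_k>\frac14$. The exact step has the form
\[
 s_k=-\Big(\frac{b_k}{\mu_kh+\omega_k},\frac{\sigma c_k}{\sigma^2+\omega_k}\Big),
\]
where $\omega_k\ge0$, and $\|s_k\|=\Theta_k$ if $\omega_k>0$. Thus $u_k\in[\frac34,1]$ for $k\le K$. For $k<K$, we have $\mu_kh+\omega_k\ge b_k/\Theta_k\ge3\mu_kh$. Consequently,
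\[
 \frac{b_k}{2\Theta_k}\le\omega_k\le\frac{\|d_k\|}{\Theta_k}=\tfrac12\Lambda^{-k}
 \quad\text{and}\quad
 0<c_{k+1}=\frac{\omega_kc_k}{\sigma^2+\omega_k}\le\tfrac14\Lambda^{-k}c_k .
\]
In particular, $s_k$ satisfies \eqref{steer}, because $\kappa_3<\sqrt{\varepsilon_r}<\frac{15}{16}$.

The ratio $b_k/c_k$ starts at $\nu_0/\sigma$ and increases with each step. By Lemma~\ref{lem-pass}, steering reduces it only when it exceeds $\zeta$. Hence $R_k\ge a$, and so $\omega_k\ge a\Lambda^{-k}$. We conclude that
\begin{equation}\label{cbounds}
 a^{k+1}h\Lambda^{-k(k-1)/2}\le c_k\le Ch\Lambda^{-k(k-1)/2}\quad\text{for }k\le K .
\end{equation}

Let $j(k)$ be the stage of iteration $k$, and call $k$ \emph{slack} if $c_k\le t_{j(k)}$. Put $L=\lceil\sqrt{\log(1/h)}\,\rceil$. By \eqref{double} and \eqref{cbounds}, every slack $k\le K$ satisfies
\begin{equation}\label{slack}
 j(k)\le C\log(k+L)\quad\text{and}\quad T_{j(k)}\ge(k+L)^{-C}.
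\end{equation}
Given $k\le K$, let $l$ be the last iteration up to $k$ that is not slack, with $l=0$ if there is none. Both components of $d_i$ are nonincreasing in $i$. Lemma~\ref{lem-over} (or $b_0\le\nu_0h$ if $l=0$) therefore gives
\[
 \|d_i^+\|\le\|d_i\|\le Ch\Lambda^{-l(l-1)/2}\quad\text{for }l\le i\le k .
\]

We claim that $k\le2l+L$. Otherwise, the iterations $l+1,\dots,2l+L+1$ are all slack. For small $h$, the last bound is at most $(2l+2L)^{-C}$, uniformly in $l$. By \eqref{slack}, each of the iterations $l+1,\dots,2l+L$ then ends a stage. This gives $l+L\le j(2l+L+1)\le C\log(2l+2L+1)$, which is false for large $L$. The claim follows, and with it
\[
 \sum_{k\le K}\Theta_k\le Ch\sum_{l\ge0}(2l+L+1)\Lambda^{2l+L-l(l-1)/2}\le ChL\Lambda^L .
\]
The right-hand side tends to zero with $h$, so no such $K$ exists when $h$ is small. Thus \eqref{cbounds} holds for all $k$, and the iterates converge to a point $(\bar u,0)$ with $\bar u\ge\frac34$.
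\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm-tower}]
Let $\xi_k=hu_k$, so that $\xi_0=1$ and
\[
 d_k=\big(\mu_kh(\xi_k+w_k),\ (1+2\mu_k)w_k-\mu_k(y_k-\xi_k)\big).
\]
Let $K$ be the first index with $|\xi_K-1|>\frac12$; if there is none, we are done. We consider only iterations $k<K$. Lemma~\ref{lem-basic}(ii) gives $|w_{k+1}|\le\rho z_k$, so $|w_k|\le t_1$. Since $c$ is linear, the constants in Lemma~\ref{lem-basic}(i) do not depend on $y_k$. All constants below are independent of $h\le1$ and of the run.

The second component of $s_k$ has magnitude at most $2z_k$. Hence
\[
 a\|d_k\|^2\le-d_k^Ts_k\le C\mu_kh\|s_k\|+2z_k\|d_k\|,
\]
and therefore
\begin{equation}\label{dsmall}
 \|d_k\|+\|d_k^+\|+\|s_k\|\le C(\mu_kh+z_k).
\end{equation}
Call iteration $k$ \emph{short} if $\mu_kh\le z_k$, and \emph{long} otherwise. In a long iteration, \eqref{dsmall} and the second component of $d_k$ give
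\begin{equation}\label{band}
 \|s_k\|\le C\mu_kh,\quad|\xi_k-y_k|\le Ch,\quad\text{and}\quad|\xi_{k+1}-y_k|\le Ch .
\end{equation}

Fix a large constant $N_0$, and consider a stage $j\ge N_0$. In it, $|w_k|$ starts at or below $t_{j-1}$, decreases geometrically until it is at most $t_j$, and then remains so. Thus there are at most $C(1+\epsilon)^j$ iterations with $z_k>t_j$, and their values $z_k$ sum to at most $Ct_{j-1}$. A short iteration with $z_k=t_j$ has $\|d_k^+\|\le Ct_j\le T_j$, so it ends the stage. Hence the short steps in all stages $j\ge N_0$ have total length at most $C$. By Lemma~\ref{lem-basic}(iii) and $|y_k|\le Y_{N_0}$, the same is true of all steps in the earlier stages. Together, these steps change $\xi$ by at most $Ch$. Combining this with \eqref{band} proves the following.
\begin{quote}
$(*)$ Over any range of stages $j\ge N_0$ in which $y_k$ varies by at most $h$, the value $\xi_k$ varies by at most $Ch$.
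\end{quote}
In particular, $(*)$ applies to a single stage. Thus $|\xi_k-1|\le C\sqrt h$ through stage $N_1:=\lceil h^{-1/2}\rceil$.

Let $N\ge N_1$ and $\phi(N):=\lceil(1+\epsilon)^{N/2}\rceil$. We claim that $\xi_k$ varies by at most $Ch$ over the stages $N,\dots,\phi(N)$. Let $i$ be the first of these stages with $\nu_i\le\sqrt{t_i}$, or $i=\phi(N)$ if there is none. The update at the end of a stage $j\in[N,i)$ changes $y$ by at most $t_j/\nu_j\le\sqrt{t_j}$. For small $h$ these changes sum to at most $h$, so $(*)$ covers the stages $N,\dots,i$.

In a stage $j\in(i,\phi(N)]$, we have $\mu_k\le\sqrt{t_N}$. By \eqref{double} and \eqref{dsmall}, any iteration with $z_k=t_j$ has $\|d_k^+\|\le C\sqrt{t_N}\le T_j$, so it ends the stage. These stages therefore contain at most $C(1+\epsilon)^{\phi(N)}$ iterations. By \eqref{double} and \eqref{band}, their long steps have total length at most $C\sqrt{t_N}(1+\epsilon)^{\phi(N)}\le1$. This proves the claim.

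With $N_{l+1}=\phi(N_l)$ for $l\ge1$, we obtain $|\xi_k-1|\le C\sqrt h+Clh$ through stage $N_l$. Hence $K>N_l$ for $l=\lfloor a/h\rfloor$. Since $\phi(\phi(N))\ge2^N$ for large $N$, the theorem follows after decreasing $a$.
\end{proof}

\section{The Series Criterion}\label{app-sharp}

Throughout this appendix, we consider the basic method with iterates in a compact set $X$ on which $J$ has full row rank and $\|J\|\le1$. Then $\lambda$ is Lipschitz continuous on $X$. The multipliers are bounded, since they are convex combinations of $y_0$ and values of $\lambda$.

\subsection{Preliminary results}

Let $\eta>0$ be a sufficiently small constant. We call iteration $k$ \emph{local} if $p_k\ne0$, $\|c_k\|\le\eta$, and the penalty parameter is at most $\eta$ when the iteration begins.

\begin{lemma}\label{lem-local}
There is a constant $\rho_1<1$ such that every local iteration has the following properties.
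\begin{itemize}
\item[(i)] We have $x_{k+1}=x_k-d_k$, $\|d_k\|\le C(\mu_k+\|c_k\|)$, and $c_k+J_ks_k=(I-A_k)c_k+\mu_kA_ke_k$.
\item[(ii)] We have $\mu_k\|e_k\|\le Cz_k$. If $\mu$ is decreased in the iteration, then also $\mu_k\|e_k\|\ge az_k$.
\item[(iii)] We have $\|c_{k+1}\|\le\rho_1z_k+C\mu_k^2$ and $\|c_{k+1}\|\le\rho_1\|c_k\|+C\mu_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\|J_k\|\le1$, $\|B_k\|\le1+C\eta$, and $\varepsilon_r<\frac12$, we have $\bar\alpha_k=\bar\beta_k=1$ for every trial value of $\mu$. On $[x_k,x_k-d_k]$, the Hessian of $\AL$ is $J_k^TJ_k+O(\eta)$. The actual reduction thus differs from $\dq(s_k)\ge\frac13\|d_k\|^2$ by $O(\eta)\|d_k\|^2$, so $\alpha_k=1$. Part~(i) now follows from \eqref{split}.

The upper bound in (ii) follows from (i) and Lemma~\ref{lem-basic}(ii). If the value $\mu=\mu_k/\gamma_\mu$ was rejected, then \eqref{steer} failed for it, because $p_k\ne0$. This means that $\|(I-A_k)c_k+\mu A_ke_k\|>V$, where
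\[
 V^2:=\max\big\{\kappa_3\|(I-A_k)c_k\|^2+(1-\kappa_3)\|c_k\|^2,\ \kappa_t^2t_j^2\big\}.
\]
Since $\|I-A_k\|\le1-a$, we have $V-\|(I-A_k)c_k\|\ge aV$. Also $V\ge az_k$, which gives the lower bound.

Finally, $\|c_{k+1}-c_k-J_ks_k\|\le C(\mu_k^2+\eta\|c_k\|)$. Combining this with Lemma~\ref{lem-basic}(ii) and with (i) gives the two inequalities in (iii).
\end{proof}

The next lemma describes a stage once its multiplier has become outdated. It is used in both halves of the proof.

\begin{lemma}\label{lem-stage}
There is a constant $M$ with the following property. Consider a stage $j\ge2$, or an initial part of one, whose iterations are local. Suppose that $t_j\le\eta T_j$, and let $\nu=\nu_{j-1}$. Then
\begin{equation}\label{cmax}
 \|c_k\|\le\max\{t_{j-1},C\nu^2\}
\end{equation}
in these iterations. Let $I$ be a set of consecutive iterations among them on which $\|e_k\|\ge M\nu$. Then $I$ consists of an initial part $I_1$, on which $\|c_k\|>t_j$, and a final part $I_2$, on which $\|c_k\|\le t_j$, and
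\begin{equation}\label{I1}
 \sum_{k\in I_1}\|c_k\|\le C(t_{j-1}+\nu^2)\quad\text{and}\quad
 \sum_{k\in I_1}\mu_k\le C\big(\nu+\sqrt{t_{j-1}}-\sqrt{t_j}\,\big).
\end{equation}
If $k\in I_2$ is not the last iteration of the stage, then
\begin{equation}\label{I2}
 \|d_k^+\|>T_j,\quad\mu_k\ge aT_j,\quad\text{and}\quad\|e_k\|\le Ct_j/T_j .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{cmax} follows by induction from Lemma~\ref{lem-local}(iii). For $k\in I$, Lemma~\ref{lem-local}(ii) gives $\mu_k^2\le\mu_k\|e_k\|/M\le Cz_k/M$. For large $M$, we thus have $\|c_{k+1}\|\le\frac12(1+\rho_1)z_k$. This proves the splitting of $I$ and the first bound in \eqref{I1}. For $k\in I_1$, it also gives
\[
 \mu_k\le C\sqrt{\|c_k\|}\le C\big(\sqrt{\|c_k\|}-\sqrt{\|c_{k+1}\|}\,\big).
\]
We sum this over all elements of $I_1$ except the last, bound the last term by $\nu$, and use \eqref{cmax}. The result is the second bound in \eqref{I1}.

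If $k\in I_2$, then $\|c_{k+1}\|\le t_j$. The stage can therefore continue only if $T_j<\|d_k^+\|\le C(\mu_k+t_j)$. For small $\eta$, this gives $\mu_k\ge aT_j$, and Lemma~\ref{lem-local}(ii) gives the bound on $\|e_k\|$.
\end{proof}

\subsection{Proof of sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}(i)]
Suppose that no limit point is stationary. By Lemma~\ref{lem-basic}(iii), there are infinitely many stages. By \eqref{end}, $\|p_{k_j}\|\ge a$ for large $j$, and so
\begin{equation}\label{nuT}
 \nu_j\le CT_j\to0 .
\end{equation}
Lemma~\ref{lem-basic}(iii) now gives $c_k\to0$, so $\|p_k\|\ge a$ for all large $k$. From here on we consider only sufficiently late stages. Their iterations are local, and each begins with $e_k=0$ because $Y_j\to\infty$.

\emph{The path has finite length.} We use the function $\psi(x)=\ell(x,\lambda(x))$, which underlies Fletcher's penalty function \cite{Fle}. Since $p_k^Td_k=\mu_k\|p_k\|^2$,
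\[
 \psi_{k+1}-\psi_k=\ell(x_{k+1},\lambda_k)-\ell(x_k,\lambda_k)-(\lambda_{k+1}-\lambda_k)^Tc_{k+1}
 \le-a\mu_k+C(\mu_k^2+\|c_k\|^2).
\]
Lemma~\ref{lem-local}(iii) gives $\sum_{k\le N}\|c_k\|^i\le C+C\sum_{k\le N}\mu_k^i$ for $i\in\{1,2\}$ and all $N$. Since $\psi$ is bounded and $\mu_k\to0$, it follows that $\sum_k\mu_k<\infty$, and then that $\sum_k\|d_k\|<\infty$. Thus the path lengths $D_j$ of the stages are summable.

\emph{The second part of $S$ is finite.} Let $j_1<j_2<\cdots$ be the late stages in which $\mu$ is decreased. If $k$ is the iteration of the last decrease in such a stage $j$, then Lemma~\ref{lem-local}(ii) gives
\begin{equation}\label{lastdec}
 t_j\le C\nu_j\|e_k\|\le C\nu_jD_j .
\end{equation}
Since $\nu_j=\nu_{j_i}$ for $j_i\le j<j_{i+1}$, we obtain from \eqref{nuT} that
\[
 \sum_{j\ge j_1}\frac{t_j-t_{j+1}}{T_j}\le C\sum_i\frac{t_{j_i}}{\nu_{j_i}}\le C\sum_iD_{j_i}<\infty .
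\]
In particular,
\begin{equation}\label{ratio}
 \frac{t_j}{T_j}\le\sum_{i\ge j}\frac{t_i-t_{i+1}}{T_i}\to0 .
\end{equation}
As $S=\infty$, we must have $\sum_j\tau_j=\infty$. By regularity, $t_{j+1}/t_j$ has a limit. A limit below one would make $\sum_j\sqrt{t_j}$ finite, so $t_{j-1}\le2t_j$ for large $j$.

\emph{The first part of $S$ is finite.} We claim that, throughout a late stage $j$,
\begin{equation}\label{ebound}
 \|e_k\|\le C(\nu_{j-1}+t_j/\tau_j).
\end{equation}
Note that $t_j/\tau_j=\max\{\sqrt{t_j},t_j/T_j\}$. To prove the claim, we may assume that $\|e_k\|\ge M\nu_{j-1}$. Let $I$ be the maximal set of consecutive iterations ending at $k$ on which this inequality holds. It does not contain the first iteration of the stage. Iteration $i$ changes $e$ by at most $C(\mu_i+\|c_i\|)$, which is at most $C(\nu_{j-1}+t_j)$ by \eqref{cmax}. If $k-1\in I_2$, then \eqref{ebound} follows from \eqref{I2}. Otherwise $I\setminus\{k\}\subseteq I_1$, and \eqref{ebound} follows from \eqref{I1} by summing the changes from the iteration preceding $I$.

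By \eqref{lastdec} and \eqref{ebound}, each $j\in\{j_1,j_2,\dots\}$ satisfies $t_j\le C\nu_j\nu_{j-1}$ or $\tau_j\le C\nu_j$. In either case,
\begin{equation}\label{gm}
 \tau_{j_i}^2\le C\nu_{j_i}\nu_{j_i-1}.
\end{equation}
Put $\omega_i=j_i\nu_{j_i-1}$. Since $\nu_{j_i}\le\gamma_\mu\nu_{j_i-1}$,
\[
 (1-\gamma_\mu)\sum_i\omega_i\le\sum_{j\ge1}j(\nu_{j-1}-\nu_j)=\sum_{j\ge0}\nu_j<\infty .
\]
By \eqref{gm}, $j_i\tau_{j_i}\le C\omega_i\to0$. The positive, eventually monotone sequence $\{j\tau_j\}$ is therefore eventually nonincreasing. Using \eqref{gm} and $\nu_{j_i}=\nu_{j_{i+1}-1}$, we find for large $i$ that
\[
 \sum_{j_i\le j<j_{i+1}}\tau_j\le j_i\tau_{j_i}\Big(1+\log\frac{j_{i+1}}{j_i}\Big)
 \le2\sqrt{j_ij_{i+1}}\,\tau_{j_i}\le C\sqrt{\omega_i\omega_{i+1}} .
\]
The right-hand side is summable, which contradicts $\sum_j\tau_j=\infty$.
\end{proof}

\subsection{Proof of necessity}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}(ii)]
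Write $x=\|x\|(\cos\varphi,\sin\varphi)$, and let $X$ be the set on which $\frac12\le\|x\|\le2$ and $\frac\pi8\le\varphi\le\frac\pi5$. For problem \eqref{ex3},
\begin{equation}\label{polar}
 J=\tfrac12x^T,\quad\lambda=Y_1\cos^2\varphi,\quad\text{and}\quad\|p\|^2=\tfrac1{16}Y_1^2(1+4c)\sin^22\varphi .
\end{equation}
Thus the problem is well scaled on $X$, the multiplier bound is never restrictive, and $\|p\|\ge a$ on $X$. The vector $-p$ points in the direction of increasing $\varphi$.

We follow the run until $\varphi_k$ first exceeds $\frac\pi6$, if it ever does, so the last stage considered may be incomplete. All constants are independent of $\nu_0$, which we take to be small. Since $c_0=0$, induction with Lemma~\ref{lem-local} shows that $|c_k|\le C\nu_0$, that the iterates lie in $X$, and that all iterations are local. By \eqref{split}, the step has a tangential component of length $\mu_k\|p_k\|$ and a radial component of length $O(\nu_0)$. Hence, in stage $j$,
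\begin{equation}\label{angle}
 a\mu_k\le\varphi_{k+1}-\varphi_k\le C\mu_k\quad\text{and}\quad e_k\ge a\sum_{k_{j-1}\le i<k}\mu_i ,
\end{equation}
and $e_k$ increases during the stage. It suffices to show that $\sum_k\mu_k$ can be made arbitrarily small.

Since $c$ is quadratic, $c_{k+1}=(1-A_k)c_k+\mu_kA_ke_k+\frac14\|d_k\|^2$. By induction, all three terms are nonnegative, so $c_{k+1}\ge a\mu_k^2$. With \eqref{end}, this shows that each completed stage satisfies
\begin{equation}\label{nutau}
 \nu_j\le C\tau_j .
\end{equation}
Since $S<\infty$, \eqref{ratio} holds. Fix $N$ so large that $t_j\le\eta T_j$ for $j>N$. As $c_{k+1}+\|d_k^+\|\le C\nu_0$, each of the first $N$ stages has a single iteration when $\nu_0$ is small enough. These stages contribute at most $N\nu_0$ to $\sum_k\mu_k$.

For $j>N$, let $\Sigma_j$ be the sum of $\mu_k$ over stage $j$. We apply Lemma~\ref{lem-stage} to the final part $I$ of the stage on which $e_k\ge M\nu_{j-1}$. By \eqref{angle}, the iterations before $I$ contribute at most $C\nu_{j-1}$. Call the stage \emph{slow} if $I_2$ has at least two elements. If it is not slow, then \eqref{I1} and \eqref{nutau} give
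\begin{equation}\label{fast}
 \Sigma_j\le C\big(\tau_{j-1}+\sqrt{t_{j-1}}-\sqrt{t_j}\,\big).
\end{equation}
If it is slow, then we apply \eqref{I2} and \eqref{angle} to the second-to-last element of $I_2$ and obtain
\begin{equation}\label{slow}
 \Sigma_j\le C(\tau_{j-1}+t_j/T_j)\quad\text{and}\quad\nu_{j-1}\ge aT_j .
\end{equation}

The series $\sum_jt_j/T_j$ may diverge, so the slow stages need a finer count. We group them by the value $\nu=\nu_{j-1}$. Suppose that a group has first member $j$ and last member $j'>j$. Then $\mu_k=\nu$ throughout the stages $j,\dots,j'-1$. Take $k-1$ and $k$ in the set $I_2$ of stage $j$, and let $l=k_{j'-1}$. By \eqref{end}, \eqref{I2}, \eqref{split}, and Lemma~\ref{lem-local}(ii),
\[
 \nu^2\|p_l\|^2\le T_j^2<\|d_{k-1}^+\|^2=\|d_k\|^2\le\nu^2\|p_k\|^2+Ct_j^2 .
\]
Since $\nu\ge aT_j$, $c_l\ge0$, and $c_k\le t_j$, it follows from \eqref{polar} that
\[
 \sin^22\varphi_l-\sin^22\varphi_k\le C\big(t_j+t_j^2/T_j^2\big)\le Ct_j/T_j .
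\]
The derivative of $\sin^22\varphi$ is bounded below by a positive constant on $X$. Thus \eqref{angle} gives $\sum_{j<i<j'}\Sigma_i\le Ct_j/T_j$. Consequently, if $\mathcal M$ is the set of first and last members of the groups, then the slow stages contribute at most $C\sum_{i\in\mathcal M}(\tau_{i-1}+t_i/T_i)$.

Fix $j$, and let $i_1<\dots<i_q$ be the elements of $\mathcal M$ not exceeding $j$. The numbers $\nu_{i_s-1}$ belong to a geometric progression with ratio $\gamma_\mu$, no value occurs more than twice, and all are at least $aT_j$ by \eqref{slow}. For $s<q$, \eqref{nutau} gives $1/T_{i_s}\le C/\nu_{i_s}\le C/\nu_{i_{s+1}-1}$. Since also $T_{i_q}\ge T_j$, we have $\sum_s1/T_{i_s}\le C/T_j$. Therefore
\[
 \sum_{i\in\mathcal M}\frac{t_i}{T_i}=\sum_{j>N}(t_j-t_{j+1})\sum_{i\in\mathcal M,\ i\le j}\frac1{T_i}\le C\sum_{j>N}\frac{t_j-t_{j+1}}{T_j}.
\]
Together with \eqref{fast}, this yields
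\[
 \sum_k\mu_k\le N\nu_0+C\sqrt{t_N}+C\sum_{j\ge N}\Big(\tau_j+\frac{t_j-t_{j+1}}{T_j}\Big),
\]
where $C$ is independent of $N$ and $\nu_0$. We choose $N$ large and then $\nu_0$ small. By \eqref{angle}, $\varphi_k$ then never exceeds $\frac\pi6$, so it converges to a point of $[\frac\pi8,\frac\pi6]$. Lemma~\ref{lem-local}(iii) gives $c_k\to0$. The limit of $\{x_k\}$ is thus feasible, and $p\ne0$ there.
\end{proof}

\section{Boundedness of the Penalty Parameter}\label{app-repair}

Part~(ii) of the following proof uses a primal-dual error bound and the quadratic growth of the AL, as in the local analysis of traditional AL methods \cite{Ber,FS}.

\begin{proof}[Proof of Theorem~\ref{thm-repair}]
The multiplier is fixed within a stage, so each stage is finite by Lemma~\ref{lem-basic}(iii). Let $\bar y_j=\max_{k<k_j}\|y_k\|$. Apart from finitely many exceptions, Lemma~\ref{lem-pass} shows that a value $\mu$ is rejected in stage $j$ only if $\mu(1+\bar y_j)\ge at_j$. Since $t_j/(1+\bar y_j)$ is nonincreasing, we have $\nu_j\ge at_j/(1+\bar y_j)$. By \eqref{end}, for large $j$,
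\[
 \|\hat y_{k_j}\|\le C+C(1+\bar y_j)T_j/t_j\le C+\tfrac12\bar y_j .
\]
Hence $\bar y_{j+1}\le\max\{\bar y_j,C+\frac12\bar y_j\}$, so $\{y_k\}$ is bounded and $\nu_j\ge at_j$. Now \eqref{end} gives $c_{k_j}\to0$ and $\|\nabla_x\ell(x_{k_j},\hat y_{k_j})\|\le CT_j/t_j\to0$. This proves (i).

For (ii), suppose to the contrary that $\mu_k\to0$. By (i), $x_*$ is stationary and $\hat y_{k_j}\to y_*:=\lambda(x_*)$, so $y_{k_j}=\hat y_{k_j}$ for large $j$. The Jacobian of $(\nabla_x\ell,c)$ is nonsingular at $(x_*,y_*)$. Thus, by \eqref{end},
\[
 E_j:=\|x_{k_j}-x_*\|+\|y_{k_j}-y_*\|\le C(t_j+T_j/\nu_j).
\]
For large $C$, the function $\ell(\cdot,y_*)+C\|c\|^2$ has zero gradient and a positive definite Hessian at $x_*$. Hence, near $x_*$,
\begin{equation}\label{growth}
 a\|x-x_*\|^2-C\|c(x)\|^2\le\ell(x,y_*)-f(x_*)\le C\|x-x_*\|^2 .
\end{equation}

Take a late stage $j+1$ in which $\mu$ is decreased, and let $k$ be the first iteration in which this happens. Put $\nu=\nu_j$ and $y=y_{k_j}$. The line search ensures that $\AL(x_k,y,\nu)\le\AL(x_{k_j},y,\nu)$. Moreover,
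\[
 \big|\AL(x,y,\nu)-\nu\ell(x,y_*)-\tfrac12\|c(x)\|^2\big|=\nu|(y-y_*)^Tc(x)|\le\nu^2E_j^2+\tfrac14\|c(x)\|^2 .
\]
For small $\nu$, these facts and \eqref{growth} give $\nu\|x_k-x_*\|^2\le C(\nu E_j^2+t_j^2)$. Therefore
\[
 \nu\|\nabla_x\ell(x_k,y)\|\le C\nu(\|x_k-x_*\|+E_j)\le C\big(T_j+\sqrt\nu\,t_j\big)=o(t_{j+1}).
\]
By Lemma~\ref{lem-pass}, the Cauchy pair satisfies \eqref{steer} with the value $\nu$ when $j$ is large. Thus no decrease occurs in iteration $k$, which is a contradiction.
\end{proof}

\end{document}
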